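\documentclass[onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pa}{{\rm pa}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\head}[1]{\vspace{.08in}\noindent\textbf{#1}}

\title{\bf\LARGE Robust Causal Bandits on Networks of Any Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Existing regret bounds for causal bandits with linear structural equation models grow with the number of nodes $N$, or exponentially with the depth $L$. This paper determines what can be guaranteed with no dependence on either. All assumptions concern single nodes: at most $d$ parents, incoming weights of norm at most $m_B$, values bounded by $m$, and independent non-degenerate noise. Every node may deviate from its nominal mechanism, with its own budget $C$. It is shown that regret $\OO(T^{2/3}+C\log T)$ is achievable on all such networks, with a constant independent of $N$ and $L$ and without knowing $C$. For the Euclidean norm there is a sharp threshold. If $m_B\le 1/\sqrt d$, the minimax regret is $\tilde\Theta(\sqrt T+C)$. If $m_B>1/\sqrt d$, no exponent below $2/3$ is valid for all $m$. The optimal exponents are also found for $\ell_p$ norms, where they fill the interval $[1/2,2/3]$. When only the deviations of played interventions are charged, a second transition occurs, and their cost changes from $C$ to $C^{\alpha}T^{1-\alpha}$ for an explicit $\alpha\in[1/2,1)$.
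\end{abstract}

\section{Motivation and Overview}

A learner in a causal bandit (CB) repeatedly intervenes on a causal network, observes the nodes, and collects the value of one of them as its reward \cite{lattimore}. With soft interventions on a linear structural equation model (SEM), the $2^N$ actions share only $2N$ mechanisms. This sharing avoids regret that grows with the number of actions \cite{varici}, even when the mechanisms fluctuate over time \cite{yan23,yan24}. We ask whether it can also remove the size of the network from the regret.

\head{Motivation.} Yan, Mukherjee, Var\i c\i, and Tajer \cite{yan24} improved the bound $\tilde\OO(d^{L-1/2}(\sqrt{NT}+NC))$ of \cite{yan23} to $\tilde\OO(d^{L-1/2}(\sqrt T+C))$. Here $d$ is the maximum in-degree, $L$ is the depth, and $C$ is a known per-node deviation budget. Although $N$ no longer appears, the bound still grows with the network. The reward has fewer than $2d^L$ ancestors, so for fixed $d$ the prefactor is at least proportional to the number of nodes that matter. The bound also hides a power of $\sup\|\mathbf X\|_2$, which is at least $\sigma\sqrt N$ when every noise variance is at least $\sigma^2$.

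The lower bounds in \cite{varici,yan23} are exponential in $L$, but they do not keep the node values bounded. They leave open whether an arbitrarily large network of well-behaved nodes can be learned at all. Robustness makes this question harder, because with per-node budgets every round may contain deviations.

\head{Contributions.} We characterize the regret that is achievable uniformly over all graphs.
(1) Sublinear regret with no dependence on $N$ or $L$, not even logarithmic, is possible for every weight bound $m_B$ (Theorem~\ref{thm:general}).
(2) For small weights, a refined exploration rule attains faster rates (Theorem~\ref{thm:refined}).
(3) The exponents of these bounds are optimal (Theorem~\ref{thm:lower}).

Table~\ref{tab} lists the rates for the Euclidean norm. The normalization $m_B=1$ of \cite{yan23,yan24} lies in the last row. There, the factor $d^{L-1/2}$ can be removed entirely, and the price is a change from $\sqrt T$ to $T^{2/3}$. For $\ell_p$ norms with $p<2$, intermediate exponents appear. For example, if $p=1$, $d=2$ and $2^{-1/2}\le m_B<1$, the optimal exponent of $T$ is $(2+\log_2m_B)/3$.

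\begin{table}[h]
\centering
\caption{Size-free regret for $p=2$, up to logarithms of $T$. Theorem~\ref{thm:lower} states the sense in which each entry is optimal.}
\label{tab}
\begin{tabular}{lll}
\hline
Weight bound & Aggregate budget \cite{yan24} & Realized budget\\
\hline
$m_B\le 1/\sqrt{2d}$ & $\sqrt T+C$ & $\sqrt T+C$\\
$1/\sqrt{2d}<m_B\le1/\sqrt d$ & $\sqrt T+C$ & $\sqrt T+C^\alpha T^{1-\alpha}$, \ $2/3\le\alpha<1$\\
$m_B>1/\sqrt d$ & $T^{2/3}+C$ & $T^{2/3}+\sqrt{CT}$\\
\hline
\end{tabular}
\end{table}

\head{Related literature.} The closest works are \cite{varici,yan23,yan24}. Their extensions to nonlinear mechanisms \cite{general} and unknown graphs \cite{unknown} also have factors exponential in $L$, and the bounds for binary models in \cite{feng} are polynomial in $N$. We are not aware of an earlier bound for this model that is uniform in both parameters. The two ways of charging deviations come from the literature on corrupted bandits \cite{gupta,he}, and they are known to have different costs in linear bandits \cite{liu}.

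Several of our tools have precedents. Fixing the sampling distribution within an epoch to resist corruption is the approach of \cite{gupta}. Our log-barrier design and the induction over epochs adapt \cite{agarwal,simchi}. The rate $T^{2/3}$ is familiar from bandits with paid observations \cite{seldin}. A threshold that balances discounting against branching appears in open-loop planning \cite{bubeck}, with different feedback and different exponents. Lemma~\ref{lem:dom} is a change of density in the spirit of \cite{maurey}, and our truncation uses a classical estimate for averaged contractions \cite{foguel}.

\head{Notations.} We write $[N]=\{1,\dots,N\}$, $x_+=\max\{x,0\}$, and $\mathbf e_i$ for a standard basis vector. For a matrix, $[\mathbf A]_i$ is column $i$, $|\mathbf A|$ is the entrywise absolute value, and $\|\mathbf A\|=\max_i\|[\mathbf A]_i\|_1$ is the operator norm on $\ell_1$. The letter $c$ denotes positive constants that may change from line to line. These constants, and those in $\OO(\cdot)$ and $\Omega(\cdot)$, depend only on the parameters $(d,p,m_B,m,\sigma)$ below. The notation $\tilde\OO$ additionally hides powers of $\log T$.

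\section{Causal Bandit Model}

\noindent\textbf{Causal graphical model.} The learner knows a directed acyclic graph $\mathcal G$ on $[N]$, labeled in topological order. The parents of $i$ form the set $\pa(i)$. The node values satisfy $\mathbf X=\mathbf B^\top\mathbf X+\boldsymbol\epsilon$, where the unknown column $[\mathbf B]_i$ is supported on $\pa(i)$. The noise is drawn afresh in every round from a fixed distribution, of which only the mean $\boldsymbol\nu$ is known.

\head{Intervention model.} Intervening on node $i$ replaces $b_{i,0}\triangleq[\mathbf B]_i$ with an unknown vector $b_{i,1}\triangleq[\mathbf B^*]_i$, also supported on $\pa(i)$. We allow the two to coincide. An intervention is a vector $a\in\{0,1\}^N$, and $\mathbf B_a$ is the matrix with columns $b_{i,a_i}$. Fix $d\ge2$, $p\in[1,\infty)$ and $m_B,m,\sigma>0$. We assume the following for all $i$ and $a$.
\begin{itemize}
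\item[(A1)] $|\pa(i)|\le d$ and $\|[\mathbf B_a]_i\|_p\le m_B$.
\item[(A2)] $|X_i|\le m$ almost surely under $\mathbf B_a$.
\item[(A3)] The coordinates of $\boldsymbol\epsilon$ are independent, and ${\rm Var}(\epsilon_i)\ge\sigma^2$.
\end{itemize}
The model of \cite{yan24} has $p=2$. Assumption (A2) weakens its bound on $\|\mathbf X\|_2$, and (A3) takes the place of its lower bound on the second-moment matrices of the parents. Every column has $\ell_1$ norm at most the \emph{gain}
\[
\gamma\triangleq m_B\,d^{1-1/p}.
\]

\head{Causal bandit model.} Let $\mu_a$ be the mean of $X_N$ under $\mathbf B_a$. In round $t$ the learner selects $a(t)$ and observes $\mathbf X(t)$. For $T\ge8$, the regret is
\[
\E[R(T)]\triangleq T\max_a\mu_a-\sum_{t=1}^T\E[X_N(t)].
\]

Some non-degeneracy is necessary for a size-free bound. Consider a noiseless path whose root equals $1$, and in which each other node has the two weights $0$ and $1$ in random order. Each round reveals the correct choice at no more than two new nodes in expectation. By Markov's inequality, the regret is at least $T/2$ when $N>4T$.

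\section{Temporal Model Fluctuations}

Before round $t$, an environment that knows the past chooses matrices $\mathbf D_a(t)$, one for each $a$. They are supported on $\mathcal G$ and satisfy (A1) and (A2). The observation $\mathbf X(t)$ is generated by $\mathbf D_{a(t)}(t)$. Define
\[
\delta_i(t)\triangleq\|[\mathbf D_{a(t)}(t)-\mathbf B_{a(t)}]_i\|_2,\qquad
\bar\delta_i(t)\triangleq\max_a\|[\mathbf D_a(t)-\mathbf B_a]_i\|_2 .
\]
For $C\in[0,T]$ we consider two constraints, each imposed almost surely on every node $i$.
\begin{itemize}
\item The \emph{aggregate budget} of \cite{yan24} requires $\sum_t\bar\delta_i(t)\le C$. In this case we set $(C_0,C_1)=(C,0)$.
\item The \emph{realized budget}, a per-node version of that in \cite{he}, requires only $\sum_t\delta_i(t)\le C$. In this case we set $(C_0,C_1)=(0,C)$.
\end{itemize}
Our algorithm receives $C_1$ but not $C_0$. Thus it never needs to know an aggregate budget.

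The rates are expressed through two numbers. If $\gamma\le1$, let
\[
s\triangleq\min\{1,\ 1-1/p+\log_2(1/\gamma)\},\qquad \zeta\triangleq\log_d(1/\gamma).
\]
If $\gamma>1$, let $s=\zeta=0$. Informally, a network can route influence $M^{-s}$ to any one of $M$ nodes, and it can give influence $M^{-1-\zeta}$ to all of them at once. The regret exponents are
\begin{equation}\label{eq:exp}
\beta\triangleq1-\frac{1+\zeta}{2+2\zeta+(1-2s)_+}\in\Big[\frac12,\frac23\Big],\qquad
\alpha\triangleq\frac{1+\zeta}{2+\zeta-s}\in\Big[\frac12,1\Big].
\end{equation}
In particular, $s=0$ gives $\beta=2/3$ and $\alpha=1/2$.

\section{Flip-CB Algorithm}

\noindent\textbf{Algorithm overview.} Flip-CB works in epochs of doubling length. In each round it draws a promising base intervention and flips each coordinate with a small probability. Rule I below applies to all networks. Rule II applies when $s>0$ and gives better rates.

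\begin{algorithm}[h]
\caption{Flip-CB}
\begin{algorithmic}[1]
\STATE Initialize all estimates $\hat b_{i,z}$ to $0$.
\FOR{epochs $k=1,2,\dots$ of length $n=2^k$, until round $T$}
\STATE Compute a distribution $\lambda$ and probabilities $\phi_i$ by Rule I or Rule II.
\STATE In each round draw $a^\circ(t)\sim\lambda$, flip each coordinate $i$ independently with probability $\phi_i$, and play the result $a(t)$.
\STATE Recompute the estimates by \eqref{eq:ls}, using this epoch only.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\head{Robust estimation.} For $z\in\{0,1\}$, let $\pi_{i,z}$ be the probability that $a_i(t)=z$ in the current epoch. Using the first $\lceil n\pi_{i,z}/2\rceil$ rounds of the epoch with $a_i(t)=z$, compute
\begin{equation}\label{eq:ls}
\hat b_{i,z}\in\arg\min_b\sum_t\big(X_i(t)-\nu_i-b^\top\mathbf X(t)\big)^2 .
\end{equation}
The minimum is over vectors supported on $\pa(i)$ with $\|b\|_p\le m_B$. If there are too few such rounds, or if $\pi_{i,z}=0$, set $\hat b_{i,z}=0$. Let $\hat{\mathbf B}_a$ have columns $\hat b_{i,a_i}$.

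\head{Intervention selection, Rule I.} Let $\lambda$ be a point mass at a maximizer of $\hat\mu_a\triangleq\boldsymbol\nu^\top(\mathbf I-\hat{\mathbf B}_a)^{-1}\mathbf e_N$. For every node use
\[
\phi_i=\eta\triangleq\min\{1/2,\ n^{-1/3}+\sqrt{C_1/n}\}.
\]

\head{Intervention selection, Rule II.} Let $\Lambda=c_\star\log^3T$ for a sufficiently large constant $c_\star$, and set
\[
H\triangleq\lceil16m^2/\sigma^2\rceil\lceil\log_2T\rceil,\qquad
\eta\triangleq\min\big\{\tfrac12,\ 16\Lambda\big(n^{\beta-1}+(C_1/n)^\alpha\big)\big\},\qquad
M\triangleq\eta^{-1/(1+\zeta)} .
\]
Let $k_i$ be the length of a shortest directed path from $i$ to $N$. Define $\U=\{i:k_i<H\}$ and $\U_0=\{i\in\U:d^{k_i}\le M\}$, so that $|\U|\le d^H$ and $|\U_0|\le2M$. Nodes outside $\U$ are never intervened on. For $i\in\U$, let $\phi_i=\min\{1/2,\eta\gamma^{-k_i}\}$. Rewards and gaps are estimated by
\[
\hat\mu_a\triangleq\sum_{\ell=0}^{H-1}w_\ell\,\boldsymbol\nu^\top\hat{\mathbf B}_a^\ell\mathbf e_N,\qquad
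w_\ell\triangleq\sum_{k=\ell}^{H-1}2^{-k-1}\binom k\ell\in[0,1],\qquad
\hat\Gamma_a\triangleq\max_{a'}\hat\mu_{a'}-\hat\mu_a .
\]

Next we assign a weight $\rho_i$ to each node. Put $\tau=s-1+1/p\in[0,s]$. For every edge $(j,i)$, let
\[
q^z_{ji}\triangleq\bigg(\frac{|[\hat b_{i,z}]_j|/m_B+1/(dH)}{1+1/H}\bigg)^{p},\qquad
P_{ji}\triangleq\frac\tau s\cdot\frac{q^0_{ji}+q^1_{ji}}2+\Big(1-\frac\tau s\Big)\frac1d ,
\]
with zeros off the edges. The columns of $q^z$ and $\mathbf P$ sum to at most one. Hence
\[
\rho\triangleq\frac1{2H}\sum_{\ell=0}^{H-1}\mathbf P^\ell\mathbf e_N+\frac1{2|\U_0|}\sum_{i\in\U_0}\mathbf e_i
\]
has total mass at most one. It is positive on $\U$, and $\rho_i\ge1/(4M)$ on $\U_0$.

For a distribution $\lambda$ on $\{0,1\}^{\U}$, write $\lambda_{i,z}$ for the probability that $a_i=z$. Let $\lambda^\star$ maximize
\begin{equation}\label{eq:design}
\E_{a\sim\lambda}[\hat\mu_a]+\eta\sum_{i\in\U}\rho_i(\log\lambda_{i,0}+\log\lambda_{i,1}).
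\end{equation}
Rule II uses a distribution $\lambda$ supported on $\OO(M\log T)$ interventions such that
\begin{equation}\label{eq:sparse}
\E_\lambda[\hat\Gamma_a]\le5\eta,\qquad \lambda_{i,z}\ge\lambda^\star_{i,z}/4\quad\text{whenever } i\in\U_0\text{ or }\lambda^\star_{i,z}\ge1/M .
\end{equation}
Appendix~\ref{app:refined} constructs it. As in \cite{yan24}, both rules optimize over exponentially many interventions, and we make no claim of computational efficiency.

\section{Regret Analysis}

We begin with a single mechanism. Probabilities and expectations for an epoch are conditional on the history before it.

\begin{lemma}[Estimator concentration]\label{lem:est}
Let $\pi_{i,z}>0$ and $y\ge1$. With probability at least $1-ce^{-y}$,
\[
\|\hat b_{i,z}-b_{i,z}\|_1\le c\bigg(\sqrt{\frac y{n\pi_{i,z}}}+\frac{C_0}n+\frac{C_1}{n\pi_{i,z}}\bigg).
\]
\end{lemma}

A union bound over the nodes is not available. In a large enough network some estimates will be grossly wrong, and the learner might favor an intervention that makes exactly those nodes influential. The next lemma limits this effect. Let $\mathbf G_a\triangleq(\mathbf I-\mathbf B_a)^{-1}$, whose entry $(j,i)$ is the total effect of $j$ on $i$, and let $K\triangleq m/\sigma$.

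\begin{lemma}[One measure controls all interventions]\label{lem:dom}
There are $u\ge2$, depending only on $\gamma K$, and a nonnegative upper-triangular matrix $\varrho$ with $\|\varrho\|\le1$, such that for all $a$, $i$ and $f\in[0,\infty)^N$,
\[
\sum_j|[\mathbf G_a]_{ji}|\,f_j\le4K\Big(\sum_j\varrho_{ji}f_j^u\Big)^{1/u}.
\]
\end{lemma}

A second difficulty is that a run of wrong estimates can amplify errors exponentially. We show that the probability of such a run decays faster than this amplification grows. The result is a simultaneous estimate of all $2^N$ rewards.

\begin{lemma}[Uniform reward estimation]\label{lem:unif}
Under Rule I, the estimates from an epoch of length $n\ge c(1+C)$ satisfy
\[
\E\Big[\max_a|\hat\mu_a-\mu_a|\Big]\le c\,(\eta+C_0/n).
\]
\end{lemma}

The lemmas are proved in Appendices~\ref{app:est} and~\ref{app:unif}. The following upper bounds hold on every graph, for every instance satisfying (A1)--(A3).

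\begin{theorem}[Regret upper bound for arbitrary weights]\label{thm:general}
Flip-CB with Rule I satisfies
\[
\E[R(T)]=\OO\big(T^{2/3}+C_0\log T+\sqrt{C_1T}\big).
\]
\end{theorem}
\begin{proof}See Appendix~\ref{app:general}.\end{proof}

\begin{theorem}[Regret upper bound for small weights]\label{thm:refined}
If $s>0$, Flip-CB with Rule II satisfies
\[
\E[R(T)]=\tilde\OO\big(T^\beta+C_0+C_1^\alpha T^{1-\alpha}\big).
\]
\end{theorem}
\begin{proof}See Appendix~\ref{app:refined}.\end{proof}

When $s=0$, Theorem~\ref{thm:general} gives the same expression. So this rate is achievable for all parameter values, and it remains to show that it cannot be improved.

\begin{theorem}[Regret lower bound]\label{thm:lower}
Let $\sigma^2\le1/8$. If $\gamma\le1$ and $p>1$, let $d$ be even. Take $\varepsilon=0$ if $\gamma<1$, and any $\varepsilon>0$ otherwise. There are $m_0,c>0$, depending only on $(d,p,m_B,\varepsilon)$, with the following property. For all $m\ge m_0$, $T$ and $C$, and for either budget, there is a graph with $\OO(T)$ nodes and depth $\OO(\log T)$ on which every algorithm, even one that knows $C$, has an instance with
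\[
\E[R(T)]\ge c\big(T^{\beta-\varepsilon}+C_0+T(C_1/T)^{\alpha+\varepsilon}\big).
\]
The weaker bound $c(\sqrt T+C)$ holds for every $d\ge2$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:lower}.\end{proof}

Because the hard graphs are small, allowing factors polynomial in $L$ and $\log N$ would not improve the exponents. For $\gamma>1$ and large $m$, the proof also gives arbitrarily large graphs of depth $\OO(\log N)$ with regret $\Omega(N^{1/2-\varepsilon}\sqrt T)$ for $T\ge N^4$. Thus the factor $\sqrt N$ of \cite{varici,yan23} can be absorbed into a factor exponential in $L$, as in \cite{yan24}, but not into a polynomial one.

\section{Conclusion}

Linear causal bandits with bounded node values and non-degenerate noise can be learned robustly at a rate that does not depend on the network. The weight bound determines the exponent of $T$, and in the Euclidean case the rate $\sqrt T$ holds for all $m$ exactly when $m_B\le1/\sqrt d$. An aggregate deviation budget always has an additive cost and need not be known, while a realized budget can cost as much as $\sqrt{CT}$.

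Three points remain open. For $\gamma\ge1$, our exponents are the best ones valid for all $m$, and the exponent at a fixed $m$ may be smaller. For odd $d$, $p>1$ and $\gamma\le1$, the intermediate exponents are not shown to be tight. Finally, our constants can be exponential in $d$ and $\gamma m/\sigma$, and we have not tried to optimize them.

\appendices

\section{Additional Notations}

Let $g(a)\triangleq\mathbf G_a\mathbf e_N$, $\xi_i\triangleq\epsilon_i-\nu_i$, and $\Gamma_a\triangleq\max_{a'}\mu_{a'}-\mu_a$. We record two facts used throughout.

First, $X_i=\sum_j[\mathbf G_a]_{ji}\epsilon_j$ under $\mathbf B_a$. The support of $\epsilon_j$ has diameter at least $2\sigma$, that of $X_i$ has diameter at most $2m$, and diameters add over independent summands. Therefore
\begin{equation}\label{eq:K}
\|\mathbf G_a\|\le K,\qquad|\xi_i|\le2m .
\end{equation}

Second, let $\mathbf B'$ be any matrix supported on $\mathcal G$, and let $x=\mathbf B_a^\top x+\boldsymbol\nu$ and $x'=\mathbf B'^\top x'+\boldsymbol\nu$. Subtracting gives
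\begin{equation}\label{eq:pert}
x'_l-x_l=\sum_i[\mathbf G_a]_{il}\sum_{j\in\pa(i)}[\mathbf B'-\mathbf B_a]_{ji}\,x'_j .
\end{equation}
Let $\mu(t)$ be the mean reward under $\mathbf D_{a(t)}(t)$. Applying \eqref{eq:pert} to this matrix, with $a=a^\circ(t)$ and $|x'_j|\le m$, yields
\begin{equation}\label{eq:play}
|\mu(t)-\mu_{a^\circ(t)}|\le c\sum_i|g_i(a^\circ(t))|\big(\mathbf 1\{a_i(t)\ne a^\circ_i(t)\}+\delta_i(t)\big).
\end{equation}

\section{Proof of Lemma~\ref{lem:est}}\label{app:est}

Fix $(i,z)$, and write $\pi=\pi_{i,z}$, $n'=\lceil n\pi/2\rceil$ and $\theta=\hat b_{i,z}-b_{i,z}$. We always have $\|\theta\|_1\le2\gamma$, so we may assume $y\le n\pi/8$. Let $I_t=\mathbf 1\{a_i(t)=z\}$, and let $J_t$ indicate the first $n'$ rounds of the epoch with $I_t=1$. Write $\langle Y\rangle=\sum_tJ_tY(t)/n'$. For $j\in\pa(i)\cup\{i\}$, define
\[
Z_j\triangleq|\langle\xi_j^2-{\rm Var}(\epsilon_j)\rangle|+|\langle\xi_j(X_j-\xi_j)\rangle|+\sum_{l\in\pa(i),\,l<j}|\langle\xi_jX_l\rangle| ,
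\]
and let $V\triangleq Z_i+\sqrt d\,m^2\langle\delta_i\rangle$.

\head{A deterministic bound.} Suppose $\sum_tI_t\ge n'$. Since $b_{i,z}$ is feasible in \eqref{eq:ls}, first-order optimality gives
\[
\langle(\theta^\top\mathbf X)^2\rangle\le\langle(X_i-\nu_i-b_{i,z}^\top\mathbf X)\,\theta^\top\mathbf X\rangle\le\|\theta\|_1V .
\]
For $j\in\pa(i)$, write $S_j\triangleq\sum_{l\le j}\theta_lX_l=\theta_j\xi_j+S'_j$. From $S_j^2\ge\theta_j^2\xi_j^2+2\theta_j\xi_jS'_j$ we get $\langle S_j^2\rangle\ge\sigma^2\theta_j^2-2\|\theta\|_1^2Z_j$. By the triangle inequality,
\[
\sigma|\theta_j|\le\sqrt{\|\theta\|_1V}+m\sum_{l>j}|\theta_l|+\|\theta\|_1\sqrt{2Z_j}.
\]
Induction from the last parent to the first gives
\begin{equation}\label{eq:coord}
|\theta_j|\le c\Big(\sqrt{\|\theta\|_1V}+\|\theta\|_1\max_{l\in\pa(i),\,l\ge j}\sqrt{Z_l}\Big).
\end{equation}
Now sum over $j$ and put $Z=\max_{l\in\pa(i)}Z_l$. If $cd\sqrt Z\le1/2$, then $\|\theta\|_1\le4c^2d^2V$. Otherwise $\|\theta\|_1\le2\gamma\le8\gamma c^2d^2Z$. In both cases, with a new constant,
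\begin{equation}\label{eq:whole}
\|\theta\|_1\le c(V+Z).
\end{equation}

\head{Failure events.} Let $x=\sqrt{2y/n'}$. We call the following events \emph{failures}.
\begin{itemize}
\item[(F1)] $\sum_tI_t<n'$.
\item[(F2)] $\sum_tI_t\bar\delta_i(t)>2\pi C+2\gamma y$. This event is used only for the aggregate budget.
\item[(F3)] $\pm\langle Y\rangle>6m^2x$, for a given sign and one of the variables $Y$ averaged in some $Z_j$.
\end{itemize}
There are at most $c$ failures. We say that (F1) and (F2) \emph{belong} to node $i$, and that (F3) belongs to node $j$. Each failure implies $\prod_tW_t\ge e^y$, where $W_t$ is, respectively,
\begin{equation}\label{eq:W}
\exp\big((1-1/e)\pi-I_t\big),\qquad
\exp\Big(\frac{(I_t-2\pi)\bar\delta_i(t)}{2\gamma}\Big),\qquad
\exp\Big(J_t\Big(\pm\frac{xY(t)}{6m^2}-\frac{x^2}2\Big)\Big).
\end{equation}
For (F1) this uses $1-1/e-1/2\ge1/8$.

Within a round, reveal the environment's choice, then $a(t)$, and then $\epsilon_1(t),\dots,\epsilon_N(t)$. Since $\bar\delta_i(t)\le2\gamma$, the first two factors have conditional mean at most one just before $a(t)$ is revealed. Just before $\epsilon_j(t)$ is revealed, $J_t$ is known and $Y(t)$ has mean zero, with $|Y(t)|\le6m^2$. Hoeffding's lemma gives the same conclusion for the third factor. By Markov's inequality, each failure has probability at most $e^{-y}$.

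If no failure of type (F3) belonging to $j$ occurs, then $Z_j\le c\sqrt{y/(n\pi)}$. If (F2) does not occur, then under either budget
\[
\langle\delta_i\rangle\le c\Big(\frac{y+C_1}{n\pi}+\frac{C_0}n\Big).
\]
The lemma follows from \eqref{eq:whole}. \qed

\section{Uniform Estimation Error}\label{app:unif}

\begin{proof}[Proof of Lemma~\ref{lem:dom}]
For complex $\omega$, let $\mathbf G_a(\omega)=(\mathbf I-\mathbf B-\omega(\mathbf B_a-\mathbf B))^{-1}$. Its entries are sums over directed paths, hence polynomials in $\omega$. A path uses each column at most once. So for $\omega\in[0,1]$ we have $\mathbf G_a(\omega)=\E[\mathbf G_{a'}]$, where $a'$ retains each intervention of $a$ independently with probability $\omega$. By \eqref{eq:K}, $\|\mathbf G_a(\omega)\|\le K$ on $[0,1]$.

Put $r=1/(4\gamma K)$. For $\omega_0\in[0,1]$ and $|\omega-\omega_0|\le r$, the Neumann series
\[
\mathbf G_a(\omega)=\sum_{k\ge0}\big((\omega-\omega_0)\mathbf G_a(\omega_0)(\mathbf B_a-\mathbf B)\big)^k\,\mathbf G_a(\omega_0)
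\]
shows that $\|\mathbf G_a(\omega)\|\le2K$. At $\omega_0=0$, the matrix $\mathbf G=(\mathbf I-\mathbf B)^{-1}$ does not depend on $a$. Thus for $|\omega|\le r$ and all $a$, we have $|\mathbf G_a(\omega)|\le2K\varrho$ entrywise, where
\[
\varrho\triangleq\frac1{2K}\sum_{k\ge0}\big(r\,|\mathbf G|\,|\mathbf B^*-\mathbf B|\big)^k|\mathbf G| .
\]
This matrix is upper triangular and satisfies $\|\varrho\|\le1$.

Fix $a$, $i$ and $S\subseteq[N]$, and write $\varrho(S)=\sum_{j\in S}\varrho_{ji}$. Consider the polynomial
\[
F(\omega)=\frac1{2K}\sum_{j\in S}{\rm sign}([\mathbf G_a]_{ji})\,[\mathbf G_a(\omega)]_{ji}.
\]
We have $|F|\le1$ within distance $r$ of $[0,1]$, and $|F|\le\varrho(S)$ within distance $r$ of $0$. Let $F_k$ be the maximum of $|F|$ on the disc of radius $r/4$ around $\min\{kr/4,1\}$. The concentric disc of radius $r/2$ contains the next disc of the sequence. Hadamard's three-circles theorem, with radii $r/4,r/2,r$, therefore gives $F_{k+1}\le F_k^{1/2}$. With $u=2^{\lceil4/r\rceil+1}$ we obtain
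\[
\sum_{j\in S}|[\mathbf G_a]_{ji}|=2KF(1)\le2K\varrho(S)^{2/u}.
\]
If $\sum_j\varrho_{ji}f_j^u=0$, this already proves the lemma. Otherwise normalize that sum to one. Markov's inequality gives
\[
\sum_j|[\mathbf G_a]_{ji}|f_j\le2K\int_0^\infty\varrho(\{f>x\})^{2/u}\,{\rm d}x\le2K\int_0^\infty\min\{1,x^{-2}\}\,{\rm d}x=4K .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:unif}]
For an edge $(j,i)$, let $E_{ji}=\max_z|[\hat b_{i,z}-b_{i,z}]_j|\le2\gamma$. Put $v=2u$ and $\varepsilon_0=1/(16Kd)$. By Jensen's inequality, Lemma~\ref{lem:dom} also holds with $v$ in place of $u$.

\head{Errors along a chain.} Call edges $(j_1,i_1),\dots,(j_k,i_k)$ a \emph{chain} if $i_{r+1}\le j_r$ for all $r<k$. We claim that every chain satisfies
\begin{equation}\label{eq:chain}
\E\Big[\prod_{r=1}^kE_{j_ri_r}^v\Big]\le\varepsilon_0^{vk}.
\end{equation}
Call an edge \emph{bad} if $E_{ji}>\varepsilon_0/2$. Fix a large constant $y$, and then take the constant in $n\ge c(1+C)$ large. Since $\pi_{i,z}\ge\eta$, this makes $y/(n\pi_{i,z})$, $C_1/(n\pi_{i,z})$ and $C_0/n$ as small as we wish. By \eqref{eq:coord}, the edge $(j,i)$ can then be bad only if one of at most $c$ failures occurs for $(i,0)$ or $(i,1)$. Each of these failures belongs to a node in the interval $[j,i]$.

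Under Rule I the coordinates of $a(t)$ are independent, so we may reveal them one at a time. Each factor in \eqref{eq:W} becomes known when one variable, $a_i(t)$ or $\epsilon_j(t)$, is revealed, and has conditional mean at most one just before. Failures that belong to distinct nodes use distinct variables. The product of all their factors therefore has mean at most one. Consequently, any $h$ failures belonging to distinct nodes occur together with probability at most $e^{-hy}$.

Non-consecutive edges of a chain have disjoint intervals, and any $h$ edges of a chain include $\lceil h/2\rceil$ non-consecutive ones. Take a union bound over the choice of a failure for each of these. The $h$ edges are then all bad with probability at most $(ce^{-y})^{h/2}$. Expanding the product below gives
\[
\E\Big[\prod_rE_{j_ri_r}^v\Big]\le\E\Big[\prod_r\big((\varepsilon_0/2)^v+(2\gamma)^v\mathbf 1\{(j_r,i_r)\text{ is bad}\}\big)\Big]
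\le\Big((\varepsilon_0/2)^v+(2\gamma)^v\sqrt{ce^{-y}}\Big)^k .
\]
This proves \eqref{eq:chain} for large $y$.

\head{The estimated means are bounded.} Let $\hat x(a)=\hat{\mathbf B}_a^\top\hat x(a)+\boldsymbol\nu$ and $Y_l=\max_a|\hat x_l(a)|$. By \eqref{eq:pert} and Lemma~\ref{lem:dom},
\[
Y_l\le m+4K\Big(\sum_{i\le l}\varrho_{il}\Big(\sum_{j\in\pa(i)}E_{ji}Y_j\Big)^v\Big)^{1/v},
\]
and therefore
\[
Y_l^v\le(2m)^v+(8Kd)^v\sum_{i\le l}\sum_{j\in\pa(i)}\frac{\varrho_{il}}d\,E_{ji}^vY_j^v .
\]
Iterate this inequality, which terminates because $j<l$. The term of order $k$ is a sum over chains of length $k$, with deterministic weights of total at most one. By \eqref{eq:chain},
\[
\E[Y_l^v]\le(2m)^v\sum_{k\ge0}(8Kd\,\varepsilon_0)^{vk}\le2(2m)^v .
\]

\head{Conclusion.} Apply \eqref{eq:pert} and Lemma~\ref{lem:dom} once more, followed by Jensen's and H\"older's inequalities:
\[
\E\Big[\max_a|\hat\mu_a-\mu_a|\Big]\le4K\Big(\sum_i\varrho_{iN}\,\E\Big[\Big(\sum_{j\in\pa(i)}E_{ji}Y_j\Big)^u\Big]\Big)^{1/u}
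\le4Kd\max_{(j,i)}\big(\E[E_{ji}^v]\,\E[Y_j^v]\big)^{1/v}.
\]
Integrating the tail in Lemma~\ref{lem:est} gives
\[
\E[E_{ji}^v]^{1/v}\le c\Big(\frac1{\sqrt{n\eta}}+\frac{C_0}n+\frac{C_1}{n\eta}\Big)\le c\Big(\eta+\frac{C_0}n\Big).\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:general}}\label{app:general}

The epochs up to and including the first one covered by Lemma~\ref{lem:unif} have total length $\OO(1+C)$, and each round costs at most $2m$. Consider a later epoch of length $n$, with base intervention $a^\circ$. Lemma~\ref{lem:unif}, applied to the preceding epoch, gives
\[
n\,\E[\Gamma_{a^\circ}]\le c\big(n^{2/3}+\sqrt{C_1n}+C_0\big).
\]
Since $a^\circ$ is fixed during the epoch, \eqref{eq:K} and \eqref{eq:play} bound the expected cost of flips and deviations by $cK(n\eta+C)$. This is of the same order, because $C_1\le\sqrt{C_1n}$. Summing over the doubling epochs proves the theorem. \qed

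\section{Proof of Theorem~\ref{thm:refined}}\label{app:refined}

Here $\gamma\le1$, so $\|\mathbf B_a\|\le1$, $\|\hat{\mathbf B}_a\|\le1$ and $\|\boldsymbol\nu\|_\infty\le2m$.

\head{Truncation.} Let $\mathbf A=(\mathbf I+\mathbf B_a)/2$. Binomial expansion gives
\[
\|\mathbf A^k(\mathbf I-\mathbf B_a)\|\le2^{-k}\sum_\ell\Big|\binom k\ell-\binom k{\ell-1}\Big|\le\frac2{\sqrt k}.
\]
By \eqref{eq:K}, $\|\mathbf A^k\|\le1/2$ for $k=\lceil16K^2\rceil$, so $\|\mathbf A^H\|\le1/T$. Moreover,
\[
\mathbf G_a=\frac12\sum_{k<H}\mathbf A^k+\mathbf A^H\mathbf G_a=\sum_{\ell<H}w_\ell\mathbf B_a^\ell+\mathbf A^H\mathbf G_a .
\]
Define $h(a)\triangleq\sum_{\ell<H}|\mathbf B_a|^\ell\mathbf e_N$. It is supported on $\U$ and satisfies
\begin{equation}\label{eq:h}
\|h(a)\|_1\le H,\qquad\sum_i(|g_i(a)|-h_i(a))_+\le K/T .
\end{equation}
The identity $\hat{\mathbf B}_a^\ell-\mathbf B_a^\ell=\sum_{k<\ell}\hat{\mathbf B}_a^{\ell-1-k}(\hat{\mathbf B}_a-\mathbf B_a)\mathbf B_a^k$ yields
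\begin{equation}\label{eq:err}
|\hat\mu_a-\mu_a|\le cH\sum_ih_i(a)\|\hat b_{i,a_i}-b_{i,a_i}\|_1+c/T .
\end{equation}

\head{The exploration design.} The derivative of \eqref{eq:design} at $\lambda^\star$, in the direction of a point mass at $a$, is nonpositive:
\[
\hat\mu_a-\E_{\lambda^\star}[\hat\mu]+\eta\sum_i\rho_i\big(1/\lambda^\star_{i,a_i}-2\big)\le0 .
\]
It follows that
\[
\E_{\lambda^\star}[\hat\Gamma]\le2\eta,\qquad \sum_i\rho_i/\lambda^\star_{i,a_i}\le Q_a\triangleq2+\hat\Gamma_a/\eta .
\]

To obtain \eqref{eq:sparse}, average two distributions. The first, given by Carath\'eodory's theorem, has at most $2M+2$ atoms and agrees with $\lambda^\star$ on the marginals in $\U_0$ and on the mean of $\hat\Gamma$. The second is the empirical distribution of $\lceil8M\log(8|\U|)\rceil$ draws from $\lambda^\star$. By Chernoff's and Markov's inequalities, with probability at least $1/2$ it retains half of every marginal $\lambda^\star_{i,z}\ge1/M$ and has mean gap $\hat\Gamma$ at most $8\eta$. We redraw until this holds.

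After flipping, $\pi_{i,z}\ge\max\{\lambda_{i,z}/2,\phi_i\}$. For $i\in\U\setminus\U_0$ we have $\eta\gamma^{-k_i}\ge\eta M^\zeta=1/M$, so $\phi_i\ge1/(2M)$. Hence $\pi_{i,z}\ge\lambda^\star_{i,z}/8$ throughout $\U$. Since $\rho_i\ge1/(4M)$ on $\U_0$, every $a$ satisfies
\begin{equation}\label{eq:cover}
\sum_i\frac{\rho_i}{\pi_{i,a_i}}\le8Q_a,\qquad\max_{i\in\U}\frac1{\pi_{i,a_i}}\le32MQ_a .
\end{equation}

\head{The good event.} We have $\log|\U|=\OO(\log T)$. Thus Lemma~\ref{lem:est} holds with $y=c\log T$, for all mechanisms in $\U$ and all completed epochs, with probability at least $1-1/T$. Epochs that follow a violation contribute at most $2m$ to the expected regret. From now on we assume that the estimates under discussion obey this bound.

Call an epoch \emph{late} if $n\ge c(1+C)\log^9T$, with $c$ large in terms of $c_\star$. In a late epoch, the cap $1/2$ in the definition of $\eta$ is inactive. Substituting $\eta\ge n^{\beta-1}$ and $\eta\ge(C_1/n)^\alpha$ into $M$ and using \eqref{eq:exp} gives
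\begin{equation}\label{eq:balance}
\frac{M^{(1/2-s)_+}}{\sqrt n}+\frac{M^{1-s}C_1}n\le n^{\beta-1}+(C_1/n)^\alpha=\frac\eta{16\Lambda}.
\end{equation}
Also, $\pi_{i,z}\ge\eta\ge\max\{n^{-1/2},16\Lambda C_1/n\}$ on $\U$. For large $c_\star$, a late epoch therefore estimates each weight entering $\U$ to within $m_B/(dH)$. The epochs through the first late one cost $\tilde\OO(1+C)$. We analyze the remaining ones.

\head{The weights $\rho$ control influence.} Since $\gamma\le2^{-\tau}$ and $1/p=\tau+1-s$, the weighted arithmetic--geometric mean inequality gives, for $i\in\U$,
\[
\frac{|[b_{i,z}]_j|}{1+1/H}\le m_B(q^z_{ji})^{1/p}
\le\Big(\big(q^z_{ji}/2\big)^{\tau/s}\,d^{-(1-\tau/s)}\Big)^s(q^z_{ji})^{1-s}
\le P_{ji}^s\,(q^z_{ji})^{1-s}.
\]
Multiply this along a path of length $\ell<H$ ending at $N$, with $z=a_i$ at node $i$. The products of the $q$'s sum to at most one over these paths. H\"older's inequality and then concavity give, for $f\ge0$,
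\begin{equation}\label{eq:holder}
\sum_ih_i(a)f_i\le e\sum_{\ell<H}\Big(\sum_i[\mathbf P^\ell\mathbf e_N]_if_i^{1/s}\Big)^s\le2eH\Big(\sum_i\rho_if_i^{1/s}\Big)^s .
\end{equation}
Take $f_i=\pi_{i,a_i}^{-r}$ on $\U$, with $r\in\{1/2,1\}$. If $r\le s$, use Jensen's inequality and the first bound in \eqref{eq:cover}. If $r>s$, use both bounds in \eqref{eq:cover}. Since $Q_a\ge1$, either case gives
\[
\sum_ih_i(a)\pi_{i,a_i}^{-r}\le cHM^{(r-s)_+}Q_a .
\]
Combine this with Lemma~\ref{lem:est}, \eqref{eq:err} and \eqref{eq:balance}. For large $c_\star$, the estimates produced at the end of the epoch satisfy
\begin{equation}\label{eq:new}
|\hat\mu_a^{\rm new}-\mu_a|\le\frac{\eta Q_a}{16}+\frac{\Lambda C_0}n=\frac{\hat\Gamma_a}{16}+\frac\eta8+\frac{\Lambda C_0}n\qquad\text{for all }a .
\end{equation}

\head{Regret of the base interventions.} Index quantities by the epoch $k$. Let $\hat\mu^k$ be the estimate produced by epoch $k$, and put
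\[
\varepsilon_k\triangleq\max_a\big(|\hat\mu^k_a-\mu_a|-\Gamma_a/2\big)\in[0,cH].
\]
This definition implies that the gaps used in epoch $k$ satisfy
\[
\tfrac12\Gamma_a-2\varepsilon_{k-1}\le\hat\Gamma_a\le\tfrac32\Gamma_a+2\varepsilon_{k-1}.
\]
The upper bound and \eqref{eq:new} give
\[
n_k\varepsilon_k\le\tfrac14n_{k-1}\varepsilon_{k-1}+n_k\eta_k+\Lambda C_0 .
\]
The lower bound and \eqref{eq:sparse} give $\E_\lambda[\Gamma_a]\le10\eta_k+4\varepsilon_{k-1}$. Sum the recursion from the first late epoch, where $n_k\varepsilon_k=\tilde\OO(1+C)$. The base interventions have total regret $\tilde\OO(1+C+\sum_kn_k\eta_k)$.

\head{Flips and deviations.} By \eqref{eq:h}, replacing $|g_i|$ with $h_i$ in \eqref{eq:play} costs $\OO(1/T)$ per round. The vector $|\mathbf B_a|^\ell\mathbf e_N$ has mass at most $\gamma^\ell$, and $\phi_i\le\eta\gamma^{-\ell}$ on its support. So the flips cost at most $cHn\eta$ per epoch in expectation.

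Under the aggregate budget, $\bar\delta_i(t)$ is determined before $a^\circ(t)$ is drawn. The deviations in an epoch therefore cost at most $cC\sum_i\E_\lambda[h_i(a)]\le cCH$ in expectation.

Under the realized budget, they cost at most $cC\sum_i\max_{a\in{\rm supp}\,\lambda}h_i(a)$. Partition the nodes into sets $S_a$ according to a maximizing intervention. By \eqref{eq:holder},
\[
\sum_{a\in{\rm supp}\,\lambda}\ \sum_{i\in S_a}h_i(a)\le2eH\sum_a\rho(S_a)^s\le2eH\,|{\rm supp}\,\lambda|^{1-s}=\tilde\OO(M^{1-s}).
\]
By \eqref{eq:balance}, the cost is $\tilde\OO(n\eta)$.

Finally, $\sum_kn_k\eta_k=\tilde\OO(T^\beta+C_1^\alpha T^{1-\alpha})$ and $C_1\le C_1^\alpha T^{1-\alpha}$. Adding the contributions proves the theorem. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

We construct $M$ nodes that play the role of arms. A selector passes one of them to the reward. A second route charges a toll for every arm that is active, so that the unselected arms cannot be explored for free.

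\head{The network.} Let $M=2^\ell\in[8,T]$, $b=\min\{m_B,1\}/2$ and $d'=\lfloor d/2\rfloor$. The parameters $\gamma_1,\gamma_2\in(0,1)$ and $\kappa\in(0,1]$ are chosen below. Roots have Bernoulli$(1/2)$ noise. All other nodes have noise with density $f(x)=\cos^2(\pi x/2)$ on $[-1,1]$, which has mean zero and variance $1/3-2/\pi^2>1/8$. Unless stated otherwise, the two mechanisms of a node coincide.
\begin{itemize}
\item \emph{Arms.} Arm $j\in[M]$ has a private root as its only parent. Its observational weight is $0$ and its interventional weight is $b$. This is the null instance. In instance $j^*$, the interventional weight of arm $j^*$ is $b(1+\kappa)$ instead. Let $z_j=1$ if arm $j$ is intervened on, in which case we say it is \emph{pulled}.
\item \emph{Selector.} Take a complete binary tree of depth $\ell$, each vertex being a group of $d'$ nodes. The nodes in leaf group $j$ put weight $b$ on arm $j$. The parents of a node in an internal group are the two groups below it. Its observational mechanism puts weight $\gamma_1/d'$ on each node of the first group and zero on the second. Its interventional mechanism does the reverse.
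\item \emph{Toll.} Take a $d$-ary tree of depth $\ell'=\lceil\log_dM\rceil$, with all weights $\gamma_2/d$ and edges directed toward the top. Use the arms as $M$ of its leaves, and delete the unused branches.
\item \emph{Reward.} The reward puts weight $b$ on one node of the top selector group, and a weight in $[-b,0]$ on the top toll node.
\end{itemize}
The network has $\OO(M)$ nodes and depth $\OO(\log M)$. Since $\gamma_1,\gamma_2<1$, its values are bounded independently of $M$. Assumption (A1) holds if
\begin{equation}\label{eq:adm}
\gamma_1\le m_B(d')^{1-1/p},\qquad\gamma_2\le\gamma .
\end{equation}

When $\gamma>1$, condition \eqref{eq:adm} can be dropped by inserting an amplifier into each edge of the two trees. Its first layer has $d$ nodes, each with weight $b$ on the tail of the edge. It has $J$ more layers of $d$ nodes, each with weight $\gamma/d$ on every node of the preceding layer. Choose the constant $J$ so that $b\gamma^J\ge1/m_B$. The head of the edge now reads one node of the last layer, with the original weight divided by $b\gamma^J$. All columns then satisfy (A1), and the effects between original nodes are unchanged. Each amplifier adds bounded noise, so the values remain bounded independently of $M$. The size and depth grow by constant factors.

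\head{The cost of an intervention.} Put $A=b^3\gamma_1^\ell/2$ and $\eta=A\kappa/2$. Provided that
\begin{equation}\label{eq:toll}
\eta\le b^2(\gamma_2/d)^{\ell'}/2,
\end{equation}
we can choose the weight on the toll node so that, in instance $j^*$,
\[
\mu_a=\sum_{j=1}^M(A\psi_j-\eta)\,z_j\big(1+\kappa\mathbf 1\{j=j^*\}\big).
\]
Here $\psi$ is a probability vector determined by the interventions on the selector, and every point mass is attainable. Thus $\max_a\mu_a\ge(A-\eta)(1+\kappa)$, and $(A-\eta)\kappa\ge\eta$. If $z=0$, the gap is at least $\eta$. Otherwise $\mu_a\le A(1+\kappa z_{j^*})-\eta(\|z\|_1+\kappa z_{j^*})$, which gives
\[
\Gamma_a\ge(A-\eta)\kappa(1-z_{j^*})+\eta(\|z\|_1-1)\ge\eta(\|z\|_1-z_{j^*}).
\]
In both cases,
\begin{equation}\label{eq:hamming}
\Gamma_a\ge\tfrac\eta2\,\|z-\mathbf e_{j^*}\|_1 .
\end{equation}
If the environment substitutes the null instance in some round, the mean reward is at most $A-\eta\|z\|_1$, and it is zero for $z=0$. So the right side of \eqref{eq:hamming} is also a lower bound on the regret of such a round.

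\head{The best arm cannot be found.} Let $n_0=\lfloor4T/M\rfloor$. Generate in advance the pair (root value, arm value) seen at each successive pull of each arm. Every other observation is a function of these pairs, the actions, and independent noise. This function is the same in all instances.

Let $t^*$ be the first round by which the total number of pulls reaches $T$, or $T$ if there is no such round. At most $2T$ pulls occur through round $t^*$. Let $\mathcal E_j$ be the event that arm $j$ receives at most $n_0$ of them. At least half of these events occur, so some $\mathcal E_{j^*}$ has probability at least $1/2$ under the null instance. This event depends on the pairs of arm $j^*$ only through the first $n_0$. There are two ways to hide that arm.
\begin{itemize}
\item \emph{By noise.} Suppose $\kappa\le\sqrt{M/T}/8$, and use no deviations. Since $\int((\sqrt f)')^2=\pi^2/4$, a shift of at most $b\kappa$ changes $\sqrt f$ by at most $\kappa$ in $L^2$. Squared Hellinger distance is subadditive over products. The laws of the first $n_0$ pairs are therefore within total variation $\sqrt{n_0}\,\kappa\le1/4$.
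\item \emph{By deviations.} Suppose $\kappa\le C_1M/(2T)$. The environment uses the null weight for the first $n_0$ pulls of arm $j^*$. This spends $n_0b\kappa\le C_1$ of the realized budget and makes the two laws equal.
\end{itemize}
In either case, $\mathcal E_{j^*}$ has probability at least $1/4$ in instance $j^*$. On this event, either the other arms receive at least $T-n_0$ pulls, or arm $j^*$ is omitted in at least $T-n_0$ rounds. Since $n_0\le T/2$, \eqref{eq:hamming} gives $\E[R(T)]\ge\eta T/16$.

Write $s'=\log_2(1/\gamma_1)$ and $\zeta'=\log_d(1/\gamma_2)$. Take the largest $\kappa\le1$ permitted by \eqref{eq:toll} and by one of the two cases. We obtain
\begin{equation}\label{eq:master}
\E[R(T)]\ge cT\min\Big\{M^{-1-\zeta'},\ M^{-s'},\ M^{-s'}\max\Big\{\sqrt{\tfrac MT},\ \tfrac{C_1M}T\Big\}\Big\},
\end{equation}
where $c$ depends only on $d$, $m_B$ and $\gamma_2$.

\head{Choosing the parameters.} Taking $M=8$ and any admissible $\gamma_1,\gamma_2$ gives $\Omega(\sqrt T+C_1)$. For the term $C_0$, let a single arm be the reward node, and set its weight to zero during the first $\lfloor C_0\rfloor$ rounds. The regret is at least $b\lfloor C_0\rfloor/2$. Together these prove $\Omega(\sqrt T+C)$ for every $d$.

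In the next two choices, $M$ is rounded to a power of two in $[8,T]$. If $s'<1/2$, taking $M\asymp T^{1/(3-2s'+2\zeta')}$ in \eqref{eq:master} gives
\[
\E[R(T)]=\Omega\big(T^{1-(1+\zeta')/(3-2s'+2\zeta')}\big).
\]
If $s'<1$ and $C_1\ge1$, taking $M\asymp(T/C_1)^{1/(2-s'+\zeta')}$ gives
\[
\E[R(T)]=\Omega\big(T(C_1/T)^{(1+\zeta')/(2-s'+\zeta')}\big).
\]
For $C_1<1$, this last expression is at most $\sqrt T$. Selecting the graph with the largest of these bounds yields their sum, up to a constant.

If $\gamma<1$, take equality in \eqref{eq:adm}. When $d$ is even or $p=1$, we get $\min\{s',1\}=s$ and $\zeta'=\zeta$, which are the exponents in \eqref{eq:exp}. If $\gamma=1$, use a slightly smaller weight bound and the continuity of \eqref{eq:exp} on $\gamma\le1$. If $\gamma>1$, use amplifiers with $\gamma_1=\gamma_2$ close to one, so that $s'$ and $\zeta'$ are arbitrarily small. This proves the theorem. In the last case, \eqref{eq:master} is also $\Omega(M^{1/2-s'}\sqrt T)$ for $T\ge M^4$, which proves the statement following the theorem. \qed

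\end{document}
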